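\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\CO}{\mathbf{C}_{\mathcal O}}
\newcommand{\CL}{\mathbf{C}_{L}}
\newcommand{\CH}{\hat{\mathbf{C}}}

\title{Traps, Collisions and a Two-Sided Curvature Condition for Penalty-Based Obstacle Avoidance with Finite-Resolution LiDAR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Safe Penalty-based Feedback (SPF) of Smaili and Berkane is safe, and almost globally convergent under a curvature condition, when it receives the exact distance and bearing to the obstacles. We ask whether a sufficiently fine, noise-free LiDAR with fixed orientation preserves these guarantees. It need not. Suppose that the potential is strongly convex and the bearing is read from the shortest ray. Then each nondegenerate undesired equilibrium, even an unstable one, generates stable rest points whose expected number, over a random sensor mounting, is $\det\CL/|\det(\CO-\CL)|+O(\delta)$. Here $\CO$ and $\CL$ are the curvature operators of the dilated obstacle and of the level set of the potential. The formula holds in every dimension and for every ray pattern of resolution $\delta$. With the squared-distance potential, using the exact surface normal at the nearest measured point can instead cause collisions at arbitrarily fine resolution. For this potential, equally spaced rays, and separated planar convex obstacles of positive curvature away from the goal, we determine which readouts in a one-parameter family succeed for every mounting. Borderline cases aside, an apparent curvature must lie between $\CL$ and $\CO$. In the same planar setting, a readout using three rays restores collision-free convergence from almost every start under the original curvature condition, once the scan is fine enough.
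\end{abstract}

\section{Introduction}
\subsection{Motivation}
The SPF controller \cite{SPF} needs only the distance and bearing to the nearest obstacle. Its convergence guarantee rests on the instability of the undesired equilibria, which follows if the obstacle is more curved than the level set of the potential in one tangent direction. The analysis in \cite{SPF} uses exact measurements. The simulations use LiDARs with resolutions of $1^\circ$ and $2^\circ$, and the extraction of the bearing from a scan is left unspecified.

One might expect any consistent estimate of the bearing to work on a fine scan. However, instability depends on the \emph{derivative} of the bearing. The direction of the shortest ray converges to the true bearing as the scan is refined, but it is piecewise constant, so the controller sees a flat wall almost everywhere. The surface normal at the nearest measured point also converges, but on a convex obstacle it turns too fast and then jumps back. This paper computes the effect of these errors on the closed loop.

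\subsection{Related Work}
Curvature conditions for almost global convergence appear in \cite{AK,PKR}, and in the velocity-cone designs \cite{SVC,SB} that led to SPF. Undesired equilibria of safety filters are studied in \cite{Reis}, and \cite{Chen} optimizes the policy to remove stable ones. Hybrid feedback handles more general shapes at the cost of memory \cite{Sawant}. In these works the obstruction comes from the controller and the geometry. Here it is created by the scan, in environments where the ideal controller works.

The closest result known to us is that of Sanfelice et al.\ \cite{Sanfelice}: arbitrarily small measurement noise, suitably chosen, can hold a memoryless controller at the boundary between two ways around an obstacle. Our ranges are exact and there is no adversary. We compute how often a fixed sensor causes failure on an open set of initial conditions.

Three other ideas have earlier sources. First, quantization can destroy asymptotic stability \cite{Delchamps}, and rounding creates spurious fixed points in digital filters \cite{Jackson}. The latter ``deadband'' effect is a scalar relative of Theorem~\ref{thm:count}. Second, invariance of a nonsmooth safe set requires control of all active constraints together \cite{Glotfelter}. Our collisions arise because a finite scan makes a smooth obstacle nonsmooth. Third, normals and curvatures are commonly estimated by local fitting \cite{CP}. Our three-ray readout is such a fit, with a deliberate bias.

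\subsection{Contributions and Organization of the Paper}
There are four contributions. First, we compute the expected number of stable rest points near a nondegenerate undesired equilibrium, for strongly convex potentials in any dimension. Its leading term depends on neither the resolution nor the ray pattern. Second, for the squared-distance potential, we count channels along which normal-based readouts drive the robot into a spherical obstacle. Third, for that potential in planar convex worlds satisfying Assumption~\ref{as:plane}, we obtain a two-sided curvature condition. Apart from its endpoints, it is necessary and sufficient for success at all fine resolutions and all mountings. Fourth, we give a readout that succeeds in those worlds without prior knowledge of their curvature.

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:prob} describes the sensor. Section~\ref{sec:main} contains the results and proofs. Section~\ref{sec:ex} evaluates the formulas, and Section~\ref{sec:con} concludes.

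\section{Notation}\label{sec:not}
We work in $\mathbb R^n$, $n\ge2$. The unit sphere is $\mathbb S^{n-1}$ and its area is $\omega$. For a unit vector $v$, let $\Pi_v=I-vv^\top$. The open ball of center $x$ and radius $\rho$ is $\mathcal B(x,\rho)$. We write $\operatorname{co}$ for the convex hull, $|F|$ for the $(n-1)$-dimensional volume of a set $F$, and $t_+=\max(t,0)$. For symmetric operators, $A\prec B$ means that $B-A$ is positive definite. In the plane, $v^\perp$ is $v$ rotated by $\pi/2$.

The positive constants $c,K$ may change from line to line. These constants, and those in $O(\cdot)$, may depend on the environment, the controller and the readout parameter. They never depend on the ray pattern or its mounting.

\section{Problem formulation}\label{sec:prob}
The robot is a ball of radius $R>0$ whose center obeys $\dot x=u$. Let $\mathcal O$ be the obstacle set, $D(x)=\operatorname{dist}(x,\mathcal O)$, and $r=R+\epsilon$, where $\epsilon>0$ is the safety margin. The practical free space is $\mathcal X_\epsilon=\{D\ge r\}$. A \emph{collision} occurs when $D=R$. The controller has two parameters $\mu,\nu>0$, and we call $\{R\le D\le r+\mu\}$ the \emph{layer}.

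\begin{assumption}\label{as:world}
The set $\mathcal O$ is a compact $n$-dimensional manifold with $\mathcal C^\infty$ boundary. For some $h>r+\mu$, every point with $0<D<h$ has a unique nearest point in $\mathcal O$. The potential $V$ is $\mathcal C^\infty$ and strongly convex, with minimizer $x_d=0$, and $D(0)>r$.
\end{assumption}

This assumption is in force throughout. On $\{0<D<h\}$ the bearing $\eta=\nabla D$ is smooth. Let $S$ be the derivative of the outward normal of $\mathcal O$ at the nearest point. Then $I+DS\succ0$ on the tangent space, where $\nabla^2D$ equals $S(I+DS)^{-1}$.

For $j\in\{\mu,\nu\}$, let $\phi_j$ be a $\mathcal C^1$ function that equals $1$ on $(-\infty,0]$, equals $0$ on $[j,\infty)$, and decreases strictly in between. The SPF law of \cite[Remark 1]{SPF} with nominal input $-\nabla V$ is
\[
\kappa(x,d,\eta)=-\nabla V+\phi_\mu(d)\,\phi_\nu(-\eta^\top\nabla V)\,(\eta^\top\nabla V)\,\eta ,
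\]
where ideally $d=D-r$. Its undesired equilibria form the set
\[
\mathcal E=\{x: D(x)=r,\ \nabla V(x)=\|\nabla V(x)\|\,\eta(x)\}.
\]
On the tangent space at $\bar x\in\mathcal E$, define
\[
\CO=S(I+rS)^{-1},\qquad \CL=\Pi_\eta\nabla^2V\,\Pi_\eta/\|\nabla V\|.
\]
The \emph{curvature condition} of \cite{SPF} says that $\CO-\CL$ has a positive eigenvalue at every point of $\mathcal E$.

A \emph{scanner of resolution $\delta$} is a finite set $E\subset\mathbb S^{n-1}$ that comes within angle $\delta$ of every unit vector. Its \emph{mounting} is a rotation $Q$, constant in time. A random mounting is uniform on $SO(n)$. The ray $e\in QE$ is fired in direction $-e$ and returns
\[
\ell(x,e)=\inf\{t\ge0:x-te\in\mathcal O\}.
\]
A ray is \emph{active} at $x$ if it attains $\hat\ell(x)=\min_{e\in QE}\ell(x,e)$. Let $N(x,e)$ be the outward normal at the point it hits. We study the readouts
\begin{equation}\label{eq:readout}
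\hat\eta(x,e)=\frac{\ell e+bN}{\|\ell e+bN\|},\qquad b\in[0,\infty].
\end{equation}
This would be the exact bearing if the obstacle were a ball of radius $b$. The value $b=0$ gives the \emph{ray readout} $\hat\eta=e$, and $b=\infty$ gives the \emph{normal readout} $\hat\eta=N$. Formulas at $b=\infty$ are read as limits.

The closed loop is discontinuous, so we use the standard convexified dynamics \cite{Filippov}
\begin{equation}\label{eq:loop}
\dot x\in\operatorname{co}\{u_e(x): e\text{ active at }x\},\qquad
u_e(x)=\kappa\big(x,\ell(x,e)-r,\hat\eta(x,e)\big).
\end{equation}
Here $u_e=-\nabla V$ if $\ell\ge r+\mu$, and solutions stop at a collision. Write $\sigma=\hat\eta^\top\nabla V$ and $\lambda=\phi_\mu(\ell-r)\phi_\nu(-\sigma)\in[0,1]$. Then $u_e=-\nabla V+\lambda\sigma\hat\eta$ and
\begin{equation}\label{eq:descent}
\nabla V^\top u_e=-\|\nabla V\|^2+\lambda\sigma^2\le-\|u_e\|^2 .
\end{equation}
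In particular, $V$ never increases along solutions.

\begin{prob}
Say that \eqref{eq:loop} \emph{succeeds almost globally} if, from almost every start in $\mathcal X_\epsilon$, every maximal solution avoids collision and converges to the goal. For which readouts does this hold when $\delta$ is small? When it does not, how likely is failure under a random mounting?
\end{prob}

All our failure statements concern \emph{every} solution from a nonempty open set of starts. They therefore do not depend on how ties between rays are broken.

\section{Main Results}\label{sec:main}
We begin with the error made by the readout.

\begin{lemma}\label{lem:sensor}
For $x$ in a neighborhood of the layer and $e$ near $\eta(x)$, the maps $\ell$, $N$ and $\hat\eta$ are smooth. With $\xi=\Pi_\eta e$,
\begin{align*}
\ell&=D+\tfrac12\xi^\top A\xi+O(\|\xi\|^3),& A&=D(I+DS)\succ0,\\
\hat\eta&=\eta+\Gamma\xi+O(\|\xi\|^2),& \Gamma&=\frac{D}{D+b}(I-bS).
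\end{align*}
Every active ray satisfies $\|e-\eta\|=O(\delta)$, and $0\le\hat\ell-D=O(\delta^2)$.
\end{lemma}
\begin{proof}
Over its tangent plane at the nearest point, $\partial\mathcal O$ has height $-\frac12y^\top Sy+O(\|y\|^3)$. The point $x-te$ has tangential coordinate $y=-t\xi$ and height $D-t\sqrt{1-\|\xi\|^2}$. The implicit function theorem gives smoothness, the expansion of $\ell$, and $N=\eta-DS\xi+O(\|\xi\|^2)$. Substituting in \eqref{eq:readout} gives the expansion of $\hat\eta$. By compactness and uniqueness of the nearest point, $\ell\ge D+c\|e-\eta\|^2$ for all unit $e$. Since some ray has $\ell\le D+K\delta^2$, the last claims follow.
\end{proof}

When $e$ is held fixed, $d\xi=-d\eta$ at $e=\eta$. So at $\bar x\in\mathcal E$ the tangential derivative of the readout is the \emph{apparent curvature}
\begin{equation}\label{eq:apparent}
\CH=(I-\Gamma)\CO=\frac{b}{b+r}\,S .
\end{equation}
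It does not depend on $\delta$.

Call $x^*$ a \emph{rest point} if exactly one ray $e$ is active there, $\ell(x^*,e)=r$, and $\hat\eta(x^*,e)=\nabla V/\|\nabla V\|$. A rest point is an equilibrium of \eqref{eq:loop}. The next lemma shows that small apparent curvature makes it a trap.

\begin{lemma}\label{lem:trap}
Let $\CH\prec\CL$ at $\bar x\in\mathcal E$. There are a neighborhood $U$ of $\bar x$ and a constant $K_*$ with the following property for small $\delta$. If $x^*$ is a rest point whose ray is the only active ray on $\mathcal B(x^*,K_*\rho)\subset U$, then solutions starting in $\mathcal B(x^*,\rho)$ never leave $\mathcal B(x^*,K_*\rho)$.
\end{lemma}
\begin{proof}
Near $\bar x$ we have $\sigma\ge c$. Put $g=\nabla V-\sigma\hat\eta$, so that $g\perp\hat\eta$ and $u_e=-g-(1-\lambda)\sigma\hat\eta$. For $v\perp\hat\eta$, continuity and \eqref{eq:apparent} give
\[
v^\top(\nabla g)v=v^\top(\nabla^2V-\sigma\nabla\hat\eta)v\ge c\|v\|^2 .
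\]
Moreover $\nabla\ell=\hat\eta+O(\delta)$, and $\lambda=1$ where $\ell\le r$. Hence, for almost all times spent in the larger ball,
\[
\tfrac{d}{dt}\|g\|\le-c\|g\|+K(1-\lambda),\qquad
\tfrac{d}{dt}(\ell-r)_+\le K\delta\|g\|-c(1-\lambda).
\]
For small $\delta$, the function $W=\|g\|+(2K/c)(\ell-r)_+$ therefore decreases at a rate of at least a constant times $\|\dot x\|$. It is nonnegative, uniformly Lipschitz, and zero at $x^*$. The path thus has length $O(\rho)$, which proves the claim for $K_*$ large.
\end{proof}

\begin{theorem}[Expected number of traps]\label{thm:count}
Let $\bar x\in\mathcal E$. Suppose that $\CO-\CL$ is invertible and that $\CH\prec\CL$, which is automatic for the ray readout. There is a neighborhood $U$ of $\bar x$, with $0\notin\overline U$, such that the following hold for every scanner of sufficiently small resolution $\delta$.
\begin{enumerate}
\item Every rest point in $U$ is Lyapunov stable. Under a random mounting, the expected number of these points is $\tau+O(\delta)$, where
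\[
\tau=\frac{\det(\CL-\CH)}{|\det(\CO-\CL)|}.
\]
\item Fix $s>0$, and suppose that distinct rays are at least $s\delta$ apart, with $\delta$ small in terms of $s$. With probability at least $c(s)>0$, solutions from a nonempty open subset of $\mathcal X_\epsilon$ remain in $U$ forever.
\end{enumerate}
\end{theorem}
\begin{proof}
Stability follows from Lemma~\ref{lem:trap}. For the count, we compare the probability that a given ray produces a rest point with the probability that it is active at $\bar x$.

\emph{Step 1: one candidate per ray.} Let $\bar\eta=\eta(\bar x)$ and let $T$ be the tangent space. Linearize the equations $\ell(x,e)=r$ and $\hat\eta(x,e)=\nabla V/\|\nabla V\|$ at $(\bar x,\bar\eta)$, with variations $y$ of $x$ and $w\in T$ of $e$. The first gives $y\in T$. The second gives $\CO y+\Gamma\xi=\CL y$ with $\xi=w-\CO y$, that is, $(\CL-\CH)y=\Gamma w$. So the equations have a unique local solution $x=X(e)$, which is smooth. Along it, $\xi=Jw$ to first order, where
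\[
J=I-\CO(\CL-\CH)^{-1}\Gamma .
\]
From $\det(I-B_1B_2)=\det(I-B_2B_1)$ and $\CH+\Gamma\CO=\CO$ we get
\[
|\det J|=\frac{|\det(\CL-\CO)|}{\det(\CL-\CH)}=\frac1\tau .
\]
For small $U$, rest points in $U$ correspond one-to-one to the rays $e$ near $\bar\eta$ that are the only active ray at $X(e)$. Since $J$ is invertible, Lemma~\ref{lem:sensor} shows that these rays are within $O(\delta)$ of $\bar\eta$.

\emph{Step 2: when a ray is active.} For $w\in T$, let $P_w$ be the plane rotation that turns $\bar\eta$ toward $w$ by the angle $\|w\|$. Fix $e_0\in E$ and write $Q=P_wQ_0$ with $Q_0e_0=\bar\eta$ and $\|w\|<\pi$. By invariance of Haar measure, $w$ and $Q_0$ are independent, and $w$ has density $\omega^{-1}(1+O(\|w\|^2))$ near $0$. We condition on $Q_0$ and put $e=Qe_0=P_w\bar\eta$.

For $w$ in a fixed small neighborhood of $0$, consider the two choices $x(w)=\bar x$ and $x(w)=X(e)$. Define
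\[
f_w(v)=\ell(x(w),P_wP_v\bar\eta),\qquad p(w)=\nabla f_w(0).
\]
By Lemma~\ref{lem:sensor}, $p(0)=0$, and $\nabla p(0)$ equals $A$ for the first choice and $AJ$ for the second, with $A$ evaluated at $\bar x$. In both cases $p$ is a local diffeomorphism. For $v,w=O(\delta)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
f_w(v)-f_w(0)=p(w)^\top v+\tfrac12\big(1+O(\delta)\big)v^\top Av .
\end{equation}
Using Lemma~\ref{lem:sensor}, choose $K_1$ such that $\|p(w)\|\le K_1\delta$ whenever $e$ is active at $x(w)$. Then choose $K_2$ such that, whenever $\|p(w)\|\le K_1\delta$, all rays active within distance $\delta$ of $x(w)$ lie within angle $K_2\delta$ of $e$. Let $\mathcal K$ be the set of $p\in T$ with $\|p\|\le K_1\delta$ and
\[
-p^\top v\le\tfrac12v^\top Av\quad\text{whenever }0<\|v\|\le K_2\delta\text{ and }P_v\bar\eta\in Q_0E .
\]
This convex set is independent of $w$ and is the same for both choices. By \eqref{eq:taylor},
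\begin{align*}
p(w)\in(1-K\delta)\mathcal K&\ \Longrightarrow\ e\text{ is the only active ray at }x(w),\\
e\text{ is active at }x(w)&\ \Longrightarrow\ p(w)\in(1+K\delta)\mathcal K .
\end{align*}
The two bounding sets are dilates of $\mathcal K$. Their volumes therefore agree up to a factor $1+O(\delta)$, however thin $\mathcal K$ is. After the change of variables $w\mapsto p(w)$, both events have conditional probability
\begin{equation}\label{eq:prob}
\big(1+O(\delta)\big)\frac{|\mathcal K|}{\omega\,|\det\nabla p(0)|}.
\end{equation}

\emph{Step 3: normalization.} Average \eqref{eq:prob} over $Q_0$ and sum over $e_0$. At $\bar x$ at least one ray is active, and at most one is the only active ray. The first choice of $x(w)$ thus yields
\[
\sum_{e_0\in E}\frac{\mathbb E|\mathcal K|}{\omega\det A}=1+O(\delta).
\]
The second choice divides this sum by $|\det J|$, which proves item 1.

\emph{Step 4: separated rays.} Now $\mathcal K$ contains a ball of radius $cs\delta$ about $0$. Count only the rest points with $p(w)\in\frac12\mathcal K$. Their expected number is $2^{1-n}\tau+O(\delta)$, and by packing there are at most $K(s)$ of them. So one exists with probability at least $c(s)$. If $x$ moves from this point by a small multiple of $s\delta$, the gradient $p$ remains in $\frac34\mathcal K$. By \eqref{eq:taylor}, the same ray remains the only active one. Lemma~\ref{lem:trap} then applies with $\rho$ proportional to $s\delta$. Since $D\ge r-O(\delta^2)$ at a rest point, $\mathcal B(x^*,\rho)$ meets the interior of $\mathcal X_\epsilon$.
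\end{proof}

Theorem~\ref{thm:count} does not involve the signs of the eigenvalues of $\CO-\CL$. The curvature condition therefore does not prevent traps, and no arrangement of the rays changes their limiting mean number.

\begin{rem}[Capture from outside the layer]
Let $V=\frac12\|x\|^2$ and $b=0$, and let $x^*=y+re$ be one of these rest points, with $y$ on a convex component of $\mathcal O$. Then $e$ is the only active ray at $y+te$ for $r\le t\le r+\mu$. Indeed, if $y+te-t'e'$ belonged to that component with $t'\le t$, then so would $y+\frac rt(te-t'e')$, giving $\ell(x^*,e')\le r$. Other components are at least $2h$ away. On this segment $\dot x=-(1-\lambda)x$, so the robot runs straight to $x^*$. By continuous dependence and stability, an open set of starts outside the layer is trapped.
\end{rem}

In the rest of the paper $V=\frac12\|x\|^2$. The normal readout has $\CH=S$, which looks like a remedy. It has a different defect. For a convex obstacle, the set $\{\hat\ell\le r\}$ is bounded by pieces of the translates $\partial\mathcal O+re$, and these meet in concave creases. The controller follows each piece correctly, but in a crease the two tangential velocities average to an inward one.

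To quantify this, suppose that the obstacle point nearest to $\bar x\in\mathcal E$ is at distance $L$ from the goal and has $S=I/a$ with $0<a<L$. Then $\Gamma=\gamma I$. Set
\begin{equation}\label{eq:G}
q=L-a,\qquad \gamma=\frac{D(a-b)}{a(D+b)},\qquad G(D)=\frac{(L+D)\gamma}{q}.
\end{equation}
If $b>a$, then $G<0$ and $|G|$ is strictly increasing. We can therefore fix $D_1\in(r,r+\mu)$ such that
\begin{equation}\label{eq:D1}
\phi_\mu(D-r)\,|G(D)|\ge|G(R)|\qquad\text{for }R\le D\le D_1 .
\end{equation}
Call a facet $F$ of $\operatorname{co}E$, with outer unit normal $v$, \emph{centered} if $0\in\Pi_vF$, that is, if it contains its circumcenter. Let $\theta(E)$ be the total area of the centered facets divided by $\omega$.

\begin{theorem}[Collisions with a ball]\label{thm:ball}
Let $V=\frac12\|x\|^2$, let a component of $\mathcal O$ be a ball of radius $a$ and center $o$, and let $b>a$. Put $L=\|o\|+a$. For small $\delta$, there is a finite family of radial segments $\{o+(a+D)v:R\le D\le D_1\}$, depending on the mounting, with two properties.
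\begin{enumerate}
\item Every solution starting sufficiently near an interior point of a segment collides in finite time. Each segment thus yields an open set of colliding starts in $\mathcal X_\epsilon$.
\item Under a random mounting, the expected number of segments is $\theta(E)\,|G(R)|^{n-1}+O(\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $x=o+(a+D)\eta$ and note that $q=\|o\|$. The active rays maximize $e^\top\eta$. Since $N=(x-o-\ell e)/a$, the vector $\Pi_\eta\hat\eta$ is a scalar multiple of $\Pi_\eta e$, with factor $\gamma+O(\delta)$. For $\eta$ within $O(\delta)$ of $o/q$, the field $u_e$ therefore gives
\[
(a+D)\dot\eta=-\Pi_\eta(o+\Lambda_ee),\qquad \Lambda_e=q\lambda|G(D)|+O(\delta).
\]
By \eqref{eq:D1}, $\Lambda_e\ge\Lambda:=q|G(R)|-K\delta$ for $R\le D\le D_1$.

Take one segment for each centered facet $F$ of $\operatorname{co}(QE)$ whose normal $v$ satisfies
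\begin{equation}\label{eq:channel}
v^\top o>0,\qquad -\Pi_vo\in\Lambda\operatorname{relint}(\Pi_vF).
\end{equation}
The vertices of $F$ are within angle $\delta$ of $v$, so $v=o/q+O(\delta)$. For $\eta$ close to $v$, put $y=\Pi_v\eta$. The active rays are the vertices of $F$ that maximize $e^\top y$. This maximum is nonnegative because $F$ is centered. Hence, for some $c_F>0$ and all small $y$,
\[
(a+D)\,y^\top\dot y\le-y^\top o-\Lambda\max_{e\in F}e^\top y+O(\|y\|^2)\le-c_F\|y\|,
\]
where the last step uses \eqref{eq:channel}. The bound passes to convex combinations. Nearby solutions thus reach the segment in a time that tends to zero with their initial distance from it, and cannot leave it sideways.

On the segment no active $u_e$ vanishes, because all vertices have the same value of $\|\Pi_ve\|$ and $\|\Pi_vo\|<\Lambda\|\Pi_ve\|$. By \eqref{eq:descent} and compactness, $V$ decreases there at a rate bounded away from zero. Along the segment $V$ is an increasing function of $D$, so $D$ reaches $R$ in finite time.

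Finally, $Q^{-1}o/q$ is uniform on the sphere. A given centered facet therefore satisfies \eqref{eq:channel} with probability $(1+O(\delta))(\Lambda/q)^{n-1}|F|/\omega$. Summing over the centered facets proves item 2.
\end{proof}

If all facets are centered, then $\theta(E)=1-O(\delta^2)$, because $\operatorname{co}E$ lies between the balls of radii $\cos\delta$ and $1$. This applies to the latitude--longitude grid in $\mathbb R^3$ that has equal steps and includes the poles. Its facets are isosceles trapezoids and triangles whose bases are no longer than their legs, so they contain their circumcenters.

In the plane we can also prove a converse.

\begin{assumption}\label{as:plane}
We have $n=2$, $V=\frac12\|x\|^2$ and $D(0)>r+\mu+\nu$. The components of $\mathcal O$ are convex with positive curvature, and the curvature condition holds. The $M$ rays have angles $\alpha_k=\alpha_0+k\Delta$, where $\Delta=2\pi/M$.
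\end{assumption}

Index the undesired equilibria by $i=1,\dots,m$. Let $\varphi_i$ be the polar angle of the $i$th one, and let $a_i,L_i,G_i$ be its data in \eqref{eq:G}. The curvature condition reads $a_i<L_i$. Put
\[
b_i^*=\frac{a_ir}{L_i-a_i+r}<a_i .
\]
Direct substitution gives $G_i(r)=(\CO-\CH)/(\CO-\CL)$. This quantity decreases in $b$, equals $1$ at $b_i^*$, and equals $0$ at $a_i$. Consequently
\begin{equation}\label{eq:twosided}
b_i^*<b<a_i\iff 0<G_i(r)<1\iff \CL<\CH<\CO .
\end{equation}

We also consider the following \emph{three-ray readout}, which uses ranges only. Take the points hit by the active ray and its two neighbors, and let $\hat a$ be the radius of the circle through them. In \eqref{eq:readout}, replace $N$ by the outward normal of the chord joining the outer two points, and set $b=(1-\sqrt\Delta)\,\hat a$.

\begin{theorem}[Two-sided curvature condition]\label{thm:plane}
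Let Assumption~\ref{as:plane} hold and fix $b\in[0,\infty]$. There is a constant $K$ such that the following hold for all large $M$ and every $\alpha_0$.
\begin{enumerate}
\item Suppose that, for some $i$ and $k$, $b<b_i^*$ and
\[
|\alpha_k-\varphi_i|\le\tfrac12(G_i(r)-1)\Delta-K\Delta^2 .
\]
Then solutions from a nonempty open subset of $\mathcal X_\epsilon$ stay near the $i$th equilibrium forever.
\item Suppose that, for some $i$ and $k$, $b>a_i$ and
\[
|\alpha_k+\tfrac12\Delta-\varphi_i|\le\tfrac12|G_i(R)|\Delta-K\Delta^2 .
\]
Then all solutions from a nonempty open subset of $\{D>r+\mu\}$ collide.
\item Suppose that, for each $i$, either $b_i^*<b<a_i$, or else $b<b_i^*$ and
\[
\min_k|\alpha_k-\varphi_i|\ge\tfrac12(G_i(r)-1)\Delta+K\Delta^2 .
\]
Then the loop succeeds almost globally. From almost every start in $\mathcal X_\epsilon$, it keeps $D\ge r-K\Delta$.
\item The conclusions of item 3 hold for the three-ray readout, with no further condition.
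\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: coordinates and switching.} Consider the layer of one component. Let $\varphi$ be the angle of $\eta$, let $H(\varphi)$ be the support function of the component, and let $a=H+H''$ be its radius of curvature. Then
\[
x=(H+D)\eta+H'\eta^\perp,\qquad \nabla\varphi=\eta^\perp/(a+D).
\]
Near $\varphi$, the range is a strictly convex function of the ray angle. The quotient $[\ell(x,z+\frac\Delta2)-\ell(x,z-\frac\Delta2)]/\Delta$ is smooth and even in $\Delta$. By the implicit function theorem, it has a unique zero $z(x)$ near $\varphi$, and $z-\varphi=O(\Delta^2)$ in $\mathcal C^1$. Ray $k$ is active exactly on the \emph{cell} $|z-\alpha_k|\le\Delta/2$. Adjacent cells meet along \emph{switching arcs}.

For an active ray $k$, let $\chi_k$ be the angle of the readout, and put $\xi=\alpha_k-\varphi$ and $v_k=\nabla z^\top u_k$. Lemma~\ref{lem:sensor} gives
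\begin{equation}\label{eq:chi}
\chi_k=\varphi+\gamma\xi+O(\Delta^2),\qquad \nabla\chi_k=(1-\gamma)\nabla\varphi+O(\Delta).
\end{equation}
These expansions also hold for the three-ray readout, with $b=(1-\sqrt\Delta)a$ in $\gamma$. Indeed, when written with divided differences, the chord normal and $\hat a$ are smooth and even in $\Delta$. At $\Delta=0$ they are the normal and the radius of curvature at the hit point. The expansion for $b=t\hat a$ is uniform in $t\in[\frac12,1]$, so we may take $t=1-\sqrt\Delta$. For this readout, $c\sqrt\Delta\le G_i\le K\sqrt\Delta$ on the layer.

In all cases \eqref{eq:chi} yields
\begin{equation}\label{eq:v}
(a+D)v_k=-H'+\lambda\gamma(H+D)\xi+O(\Delta^2).
\end{equation}
At a zero of $H'$ the boundary point is $H\eta$, so $|H|>r+\mu+\nu$. There are two kinds of zeros.

If $H<0$, then $H''>0$. Near this zero $\sigma<-\nu$, so every $u_k$ equals $-x$. Fix a small angular sector about it, with this property holding on a slightly larger one, and call it a \emph{front sector}. A solution entering a front sector stays in it, with $D$ increasing, until it leaves the layer. Each component has a front sector, at its point closest to the goal.

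If $H>0$, the zero is some $\varphi_i$, and $H''=-q<0$. Call $|\varphi-\varphi_i|\le K_0\Delta$ a \emph{window}. By \eqref{eq:v}, we can fix $K_0$ so that all $v_k$ have the strict sign of $-H'$ outside the front sectors and the interiors of the windows. We also take $K_0$ large enough for the windows to contain the cells in items 1 and 2.

In a window, measure angles from $\varphi_i$ and drop the index $i$. Then
\begin{equation}\label{eq:window}
\frac{a+D}{q}\,v_k=\varphi+\lambda G(D)\xi+O(\Delta^2).
\end{equation}
On a switching arc the two fields share the same $\lambda$, and their difference is $\lambda$ times the jump of $\sigma\hat\eta$. Therefore
\begin{equation}\label{eq:jump}
\frac{a+D}{q}\,(v_{k+1}-v_k)=\lambda\big(G(D)\Delta+O(\Delta^2)\big).
\end{equation}
Finally,
\begin{equation}\label{eq:speed}
\|u_k\|\le K|v_k|\quad\text{where }\hat\ell\le r\text{, outside the front sectors.}
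\end{equation}
In a fixed small sector about $\varphi_i$ this holds because $u_k\perp\hat\eta$. Elsewhere it holds because $|v_k|\ge c$.

\emph{Step 2: item 1.} On the curve $\ell(x,\alpha_k)=r$ across cell $k$, the right side of \eqref{eq:window} is
\[
\alpha_k+(G(r)-1)\xi+O(\Delta^2).
\]
By the intermediate value theorem it vanishes at a point with $|\xi|\le\Delta/2-K'\Delta^2$. Here $K'$ can be made arbitrarily large by increasing $K$. By \eqref{eq:speed} this point is a rest point, and $G(r)>1$ means $\CH<\CL$. Lemma~\ref{lem:trap} applies with $\rho$ a large multiple of $\Delta^2$, so the trapped ball meets the interior of $\mathcal X_\epsilon$.

\emph{Step 3: item 2.} By \eqref{eq:D1} and \eqref{eq:window}, $v_k>0>v_{k+1}$ on the arc $z=\alpha_k+\Delta/2$, $R\le D\le D_1$. Nearby solutions reach this arc and cannot leave it sideways. Neither field vanishes there, and $V$ increases with $D$ along it. As in Theorem~\ref{thm:ball}, \eqref{eq:descent} forces a collision. Thus the point $x_2$ of the arc with $D=D_2:=(r+D_1)/2$ has a neighborhood of colliding starts.

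In the part $D\ge D_2$ of the window,
\[
\dot D=-(1-\lambda)(L+D)+O(\Delta)\le-c .
\]
With $-D$ as the time variable, $z$ obeys a scalar equation whose right side is piecewise $\mathcal C^1$. Its jumps are nonpositive, by \eqref{eq:jump} together with $v_k=O(\Delta)$ and $u_{k+1}-u_k=O(\lambda\Delta)$. It is therefore one-sided Lipschitz, so forward solutions are unique and depend continuously on the start. A backward solution from $x_2$ stays in the window, since the field points outward on the sides. It leaves the layer through $D=r+\mu$. Its points just outside the layer have neighborhoods of colliding starts.

\emph{Step 4: almost every solution crosses the arcs transversally.} We now prove items 3 and 4 together. In both, \eqref{eq:jump} gives $v_{k+1}>v_k$ on the switching arcs in the windows, wherever $\lambda>0$.

Let $\Sigma$ be the union of the switching arcs that miss the front sectors, each cut off at its upper endpoint $\hat\ell=r+\mu$. Off $\Sigma$ the closed loop is a $\mathcal C^1$ vector field. Call an interior point of an arc a \emph{crossing point} if $v_kv_{k+1}>0$. Starting off $\Sigma$, follow the solution through crossing points as long as $D>R$. It is unique. After finitely many crossings, at a time $t$ when it is off $\Sigma$, the time-$t$ map is a local $\mathcal C^1$ diffeomorphism. Hence:
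\begin{quote}
$(*)$ For any null set $Z$, the starts whose solution lies in $Z$ at some such rational time form a null set.
\end{quote}

This construction could break down in two ways. First, the solution could arrive at a point of $\Sigma$ that is not a crossing point. An arrival from cell $k$ with $v_k>0$ also has $v_{k+1}>0$, and the other side is symmetric. So the arrival must be tangential or at an endpoint. Let $\Phi^k_t$ be the flow of $u_k$. Points whose orbits arrive tangentially are critical values of $(t,y)\mapsto\Phi^k_{-t}(y)$, with $y$ on the arc. They form a null set by Sard's theorem for $\mathcal C^1$ maps between surfaces. The orbits through endpoints are also null. By $(*)$, this breakdown affects a null set of starts.

Second, crossings could accumulate in finite time. They would alternate in direction, so $v_k=v_{k+1}=0$ at the limit. This is possible only at an upper endpoint in a window. Near such a point $\hat\ell$ strictly decreases along solutions. Just before the limit time the solution would have $\hat\ell>r+\mu$ and so be off $\Sigma$, a contradiction.

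Call a solution \emph{regular} if neither breakdown occurs. Almost every start has a regular solution.

\emph{Step 5: safety.} Take a regular solution from $\mathcal X_\epsilon$. While $\hat\ell\ge r$ we have $D\ge r-O(\Delta^2)$. Consider a maximal time interval on which $\hat\ell<r$. There
\[
\hat\eta^\top u_k=-\sigma\big(1-\phi_\nu(-\sigma)\big)\ge0,
\]
so $\dot D\ge-K\Delta\|\dot x\|$. The velocity of a nonconstant regular solution never vanishes. By \eqref{eq:speed} and the definition of a crossing point, $z$ is therefore monotone until the solution enters a front sector. Up to then $z$ varies by at most $2\pi$, so \eqref{eq:speed} bounds the length traveled by a constant. After that $D$ increases. Thus $D\ge r-K\Delta>R$ at all times.

\emph{Step 6: convergence.} By \eqref{eq:descent}, a regular solution is bounded and $\int_0^\infty\|\dot x\|^2dt<\infty$. Its speed is bounded, and the smallest norm of an active field is lower semicontinuous in $x$. So each of its limit points is a zero of an active field.

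Suppose that it does not converge to $0$. Its limit set is then a connected subset of a circle about $0$. At a limit point $x^*$ with $u_k(x^*)=0$, we have $\lambda=1$, $\hat\eta=x^*/\|x^*\|$ and $D=r+O(\Delta)$, and $x^*$ lies in a window. Equation \eqref{eq:window} gives
\[
|\alpha_k|\le\tfrac12|G(r)-1|\Delta+O(\Delta^2).
\]
For $K$ large, this excludes the second alternative in item 3. Hence $G(r)\le1-c$. Since $\nabla\lambda(x^*)=0$ and $\nabla\sigma(x^*)=\hat\eta$, \eqref{eq:chi} yields
\[
\operatorname{div}u_k(x^*)=\|x^*\|\,(\hat\eta^\perp)^\top\nabla\chi_k-1
=\frac{q\,(1-G(r))}{a+r}+O(\Delta)>0 .
\]
The middle expression is also $\|x^*\|$ times the derivative of $\chi_k-\arg x$ along the circle. The zeros are therefore isolated on the circle, and the solution converges to $x^*$.

If $x^*$ lies on a switching arc, then $v_k(x^*)=0$, and \eqref{eq:jump} shows that the neighboring field points strictly away from the arc. In every case the solution eventually stays in cell $k$. It then follows $u_k$ forever inside a ball, with rational center and radius, on whose closure $\operatorname{div}u_k>0$. The points whose forward orbits remain in this ball form a bounded forward invariant set. By Liouville's formula, the flow expands its area exponentially, so it is null. Applying $(*)$ to countably many balls completes the proof.
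\end{proof}

\begin{corollary}\label{cor}
Let Assumption~\ref{as:plane} hold.
\begin{enumerate}
\item Let $b$ differ from all $a_i$ and $b_i^*$. The loop succeeds almost globally for every mounting and all large $M$ if and only if $\CL<\CH<\CO$ at every undesired equilibrium. Otherwise a random mounting fails with probability at least $\min(1,f)-O(\Delta)$, where
\[
f=\max_i\max\{G_i(r)-1,\,-G_i(R)\}>0 .
\]
If $f>1$, every mounting fails for large $M$.
\item Let $b=0$, and fix $\alpha_0$. Suppose that $1$ and the numbers $(\varphi_i-\alpha_0)/2\pi$ are rationally independent. The ray counts $M$ for which the loop succeeds almost globally have natural density
\[
\prod_{i=1}^m\Big(1-\frac{a_i+r}{L_i-a_i}\Big)_+ .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Item 1 follows from Theorem~\ref{thm:plane} and \eqref{eq:twosided}, because a random $\alpha_0$ is uniform modulo $\Delta$. For item 2, note that $G_i(r)-1=(a_i+r)/(L_i-a_i)$. The number $\min_k|\alpha_k-\varphi_i|/\Delta$ is the distance from $M(\varphi_i-\alpha_0)/2\pi$ to the integers. By the Kronecker--Weyl theorem \cite{KN}, these $m$ distances are jointly equidistributed in $[0,\frac12]^m$. Items 1 and 3 of Theorem~\ref{thm:plane} then decide every $M$ outside a set of density zero.
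\end{proof}

The curvature condition of \cite{SPF} thus acquires a second meaning. In the plane, it says exactly that the interval \eqref{eq:twosided} of admissible readouts is nonempty at each equilibrium. The three-ray readout stays just inside the upper end of every such interval by slightly underestimating the radius.

\section{Numerical examples}\label{sec:ex}
We evaluate the formulas with the values $R=0.34$, $\epsilon=0.06$, $\mu=0.6$ and $\nu=1$ of \cite{SPF}, and with $V=\frac12\|x\|^2$. The entries are limits as $\delta\to0$, not simulation results. The obstacle is a disk or ball of radius $a$ centered at distance $4$ from the goal. The ball is scanned with the latitude--longitude grid.

\begin{center}
\begin{tabular}{lccc}
\toprule
Obstacle & Mean traps & Mean collision segments & Admissible $b$\\
 & ($b=0$) & ($b=\infty$) & \\
\midrule
Disk, $a=1$ & $0.35$ & $0.454$ & $(0.091,\,1)$\\
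Disk, $a=0.3$ & $0.175$ & $1.315$ & $(0.0273,\,0.3)$\\
Ball in $\mathbb R^3$, $a=1$ & $0.1225$ & $0.206$ & not determined\\
\bottomrule
\end{tabular}
\end{center}

For the first disk, the ray readout fails for a limiting $35\%$ of mountings, and the normal readout admits collisions for at least $45\%$. For the second disk, the normal readout admits collisions for every mounting. Under Assumption~\ref{as:plane} this happens at all fine resolutions whenever some $a_i\le R$, because
\[
|G_i(R)|=\frac{R(L_i+R)}{a_i(L_i-a_i)}>1 .
\]
High curvature, which helps the ideal controller, is harmful for this readout.

Theorem~\ref{thm:count} also covers obstacles that satisfy the curvature condition in only one direction. Consider a long cylindrical pole of radius $1$ in $\mathbb R^3$, with smoothly capped ends and axis at distance $4$ from the goal. The saddle behind it has $\CO=\operatorname{diag}(1/1.4,0)$ and $\CL=I/5.4$. The ray readout gives $\tau=0.35$, almost three times the value for the ball.

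These figures measure how often a sensor admits an open set of failing starts. They do not measure the size of that set, which may be small. They also do not conflict with the simulations in \cite{SPF}, which use finitely many starts and anisotropic gains.

\section{Conclusion}\label{sec:con}
Refining a scan does not by itself recover the guarantees of SPF, because the apparent curvature of the readout is independent of the resolution. For strongly convex potentials, an apparent curvature below $\CL$ creates traps, with the same limiting mean number for all ray patterns. For the squared-distance potential, an apparent curvature above $\CO$ creates collisions in the spherical and planar settings studied here. Under Assumption~\ref{as:plane}, intermediate values give almost global success, and three adjacent ranges suffice to produce them.

The positive result is proved only in the plane. Its extension to higher dimensions remains open, as do the size of the failing sets and the effects of range noise and of a rotating sensor.

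\begin{thebibliography}{99}
\bibitem{SPF} L. Smaili and S. Berkane. A smooth penalty-based feedback law for reactive obstacle avoidance with convergence guarantees. arXiv:2511.09799, 2025.
\bibitem{AK} O. Arslan and D. E. Koditschek. Sensor-based reactive navigation in unknown convex sphere worlds. \emph{Int. J. Robotics Research}, 38, 2019.
\bibitem{PKR} S. Paternain, D. E. Koditschek and A. Ribeiro. Navigation functions for convex potentials in a space with convex obstacles. \emph{IEEE Trans. Automatic Control}, 63, 2018.
\bibitem{SVC} S. Berkane. Navigation in unknown environments using safety velocity cones. arXiv:2007.06649, 2020.
\bibitem{SB} L. Smaili and S. Berkane. Real-time sensor-based feedback control for obstacle avoidance in unknown environments. arXiv:2403.08614, 2024.
\bibitem{Reis} M. F. Reis, A. P. Aguiar and P. Tabuada. Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria. \emph{IEEE Control Systems Letters}, 5, 2021.
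\bibitem{Chen} Y. Chen, P. Mestres, E. Dall'Anese and J. Cort\'es. Safe policy optimization via control barrier function-based safety filters. arXiv:2604.01392, 2026.
\bibitem{Sawant} M. Sawant, I. Polushin and A. Tayebi. Hybrid feedback control design for non-convex obstacle avoidance. arXiv:2304.10598, 2023.
\bibitem{Sanfelice} R. G. Sanfelice, M. J. Messina, S. E. Tuna and A. R. Teel. Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points. \emph{American Control Conference}, 2006.
\bibitem{Delchamps} D. F. Delchamps. Stabilizing a linear system with quantized state feedback. \emph{IEEE Trans. Automatic Control}, 35, 1990.
\bibitem{Jackson} L. B. Jackson. An analysis of limit cycles due to multiplication rounding in recursive digital (sub)filters. \emph{Allerton Conference on Circuit and System Theory}, 1969.
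\bibitem{Glotfelter} P. Glotfelter, J. Cort\'es and M. Egerstedt. Nonsmooth barrier functions with applications to multi-robot systems. \emph{IEEE Control Systems Letters}, 1, 2017.
\bibitem{CP} F. Cazals and M. Pouget. Estimating differential quantities using polynomial fitting of osculating jets. \emph{Computer Aided Geometric Design}, 22, 2005.
\bibitem{Filippov} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{KN} L. Kuipers and H. Niederreiter. \emph{Uniform Distribution of Sequences}. Wiley, 1974.
\end{thebibliography}
\end{document}
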